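# The Risk of the Change-point Lasso, with Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Harchaoui and Lévy-Leduc bounded the mean squared error of the total variation Lasso by a multiple of $\sigma\beta_{\max}K\sqrt{\log n/n}$, for $K$ jumps of size at most $\beta_{\max}$ in Gaussian noise. Later work improved the order of this bound. We replace such bounds by two-sided formulas with leading constant one. The first holds for every signal, every penalty level and every i.i.d. noise of finite variance. The second gives the total squared error to within $O(\sigma^2)$ per segment when the jumps are not too small. We deduce that, for light-tailed noise and $K=o(n)$, the best worst-case mean squared error of the Lasso is equivalent to $(9\pi^2/32)^{1/3}(\sigma^2K\beta_{\max}/n)^{2/3}$ for bounded jumps and to $\pi\sigma^2\sqrt{(4K-3)/(6n)}$ for arbitrary jumps. We also obtain exact equivalents under any spacing constraint, and for heavy tails, where the rates change at tail index four.

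## 1 Introduction

Least squares with an $\ell_1$ penalty on the jumps is one of the fastest ways of segmenting a noisy signal. Harchaoui and Lévy-Leduc [8] proposed it for change-point estimation and proved a non-asymptotic bound on its squared error. Much better orders are now available, both for signals of bounded variation [18] and for signals with few, well-spaced jumps [3, 15, 7]. These bounds hold up to multiplicative factors and assume light tails. They therefore give neither the actual size of the error nor the best penalty level.

In this paper we compute the error. It has three parts. The first is the shrinkage that the estimator shows even without noise. The second comes from false jumps inside the segments, and is expressed through the overflow of a random walk reflected at two barriers. The third is a logarithmic cost on each side of a true change-point. Knowing the three parts yields the exact asymptotic worst-case risk, for any number $K=o(n)$ of change-points and any minimal spacing.

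Section 2 sets up the model and proves the risk formulas. Section 3 uses them to tune the estimator. Earlier work is discussed in Section 4, and Section 5 compares the bounds.

## 2 Theoretical approach

### 2.1 Framework

We observe
$$Y_t=\mu_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$
where the $\varepsilon_t$ are independent copies of a centered variable $\varepsilon$ with variance $\sigma^2\in(0,\infty)$. The signal has $K\ge0$ change-points $0<\tau_1<\dots<\tau_K<n$. We put $\tau_0=0$, $\tau_{K+1}=n$ and $n_k=\tau_k-\tau_{k-1}$. The jumps are $\beta_k=\mu_{\tau_k+1}-\mu_{\tau_k}$, their signs are $s_k$, and $s_0=s_{K+1}=0$. For a deterministic $\lambda>0$, let
$$\hat\mu=\operatorname*{Arg\,min}_{f\in\mathbb R^n}\Big\{\frac12\|Y-f\|^2+\lambda\sum_{t<n}|f_{t+1}-f_t|\Big\},\qquad R(\mu,\lambda)=\mathbb E\|\hat\mu-\mu\|^2. \tag{2}$$
The norm is Euclidean, so the mean squared error is $R/n$. We denote by $\bar\mu$ the solution of (2) for $Y=\mu$, and set $B=\|\bar\mu-\mu\|$. The letter $C$ stands for universal constants. By scaling, **we take $\sigma=1$ in the lemmas and in all proofs.**

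Write $(Dz)_t=z_t-z_{t-1}$. By convex duality, $\hat\mu=Y+D\hat z$, where $\hat z$ solves
$$\text{Minimize }\|Y+Dz\|^2\quad\text{subject to } z_0=z_n=0,\ |z_t|\le\lambda. \tag{3}$$
A feasible $z$ is optimal if and only if $z_t=\lambda\,\mathrm{sign}(f_{t+1}-f_t)$ at every jump of $f=Y+Dz$. The map $Y\mapsto\hat\mu$ is 1-Lipschitz. Like the residual norm of any penalized least-squares problem, $B$ is nondecreasing in $\lambda$. Writing $\bar\mu=\mu+D\bar z$, we have $\langle\bar\mu,D\bar z\rangle\le0$, hence
$$B^2\le-\langle\mu,D\bar z\rangle\le\lambda\sum_k|\beta_k|. \tag{4}$$

**A reflected walk.** Let $h=2\lambda$. For a drift $u\ge0$, consider the Markov chain on $[0,h]$ and its overflow,
$$W_t=\min\{h,(W_{t-1}+\varepsilon_t-u)_+\},\qquad U_t=(W_{t-1}+\varepsilon_t-u-h)_+.$$
This is a Feller chain on a compact set, so it has a stationary law. Let $\ell(u)$ be the stationary mean of $U_t$. Lemma 1 shows that it does not depend on the stationary law chosen. Define
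$$v_+=2\int_0^\infty\ell(u)\,du,\qquad v(\lambda)=v_++v_-,$$
where $v_-$ is the same quantity for the noise $-\varepsilon$.

Let $S_j=\varepsilon_1+\dots+\varepsilon_j$. For a block of length $m$, put $M_u=\max_{0\le j\le m}(S_j-ju)$, and let $M'_u$ be the same maximum for the reversed block. Kac's identity [10] states that $\mathbb EM_u=\sum_{j\le m}\mathbb E(S_j-ju)_+/j$. Thus
$$2\int_a^\infty\mathbb EM_u\,du=\sum_{j=1}^m\frac{\mathbb E(S_j-ja)_+^2}{j^2}. \tag{5}$$
Kingman's inequality [11] states that $\mathbb E\sup_{j\ge0}(S_j-ju)\le\sigma^2/(2u)$. Removing the upper barrier shows that a stationary $W$ is stochastically smaller than this supremum. Therefore
$$\mathbb EM_u\le\sigma^2/(2u),\qquad \mathbb EW\le\sigma^2/(2u). \tag{6}$$

**One segment.** For $w,w'\in[0,h]$, let $f\in\mathbb R^m$ be the vector of least norm of the form $(\varepsilon_t+z_t-z_{t-1})_{t\le m}$, with $|z_t|\le\lambda$, $z_0=\lambda-w$ and $z_m=w'-\lambda$. We call it the *block fit*. Its average is
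$$\bar f=S_m/m+\delta,\qquad \delta=(w+w'-h)/m.$$
Replacing $(\varepsilon,w,w')$ by $(-\varepsilon,h-w,h-w')$ turns $f$ into $-f$. We call this the *mirror* problem and mark its quantities with a tilde.

For $A\subset\{1,\dots,m\}$, let $p(A)$ be the number of maximal intervals of $A$. Set
$$\Gamma_u(w,w')=\max_A\Big\{\sum_{t\in A}(\varepsilon_t-u)-h\,p(A)+w\mathbf 1_{1\in A}+w'\mathbf 1_{m\in A}\Big\},\qquad\Gamma^0_u=\Gamma_u(0,0). \tag{7}$$
This function is nonnegative. It is nondecreasing and 1-Lipschitz in each of $w$ and $w'$.

**Lemma 1.** *For $u\ge0$, the following hold.*

(i) $\|f_+\|^2=2\int_0^\infty\Gamma_u(w,w')\,du$.

(ii) $\max\{m(\bar f-u),\Gamma_u^0\}\le\Gamma_u(w,w')\le\Gamma^0_u+\max\{m(\bar f-u),\,(M_u+w-h)_++(M'_u+w'-h)_+\}$.

(iii) $\ell(u)=\lim_m\mathbb E\Gamma^0_u/m$ *and* $\mathbb E\Gamma_u^0\le m/(2h)$. *Moreover* $mv_+-2\le2\int_0^\infty\mathbb E\Gamma_u^0\,du\le mv_+$.

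*Proof.* (i) On a maximal interval $\{i,\dots,j\}$ of $A$,
$$\sum_{t=i}^j(f_t-\varepsilon_t)=z_j-z_{i-1}\ge-h+w\mathbf 1_{i=1}+w'\mathbf 1_{j=m}.$$
The optimality conditions give equality for $A=\{t:f_t>u\}$. Hence $\Gamma_u(w,w')=\sum_t(f_t-u)_+$, which we integrate in $u$.

(ii) The full set has value $m(\bar f-u)$ in (7). Any other set splits into an initial interval, a final interval and interior intervals, some of which may be absent. Their values are at most $(M_u+w-h)_+$, $(M'_u+w'-h)_+$ and $\Gamma^0_u$ respectively.

(iii) Let $a_t$ and $b_t$ be the values of $\Gamma_u(w,0)$ and $\Gamma_u(w,h)$ for the first $t$ observations, with $a_0=0$ and $b_0=w$. Distinguishing whether $t\in A$ gives
$$a_t=\max\{a_{t-1},\,b_{t-1}+\varepsilon_t-u-h\},\qquad b_t=\max\{a_{t-1},\,b_{t-1}+\varepsilon_t-u\}.$$
So $b_t-a_t$ is the chain $W_t$ started at $w$, and $\Gamma_u(w,0)=\sum_{t\le m}U_t$. Removing the initial interval of $A$ in (7) shows that
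$$0\le\Gamma_u(w,0)-\Gamma^0_u\le\min\{w,(M_u+w-h)_+\}\le\min\{h,\,wM_u/h\}.$$
Draw $w$ from a stationary law, independently of the block. By (6),
$$0\le m\ell(u)-\mathbb E\Gamma_u^0\le\min\{h,\,1/(4hu^2)\}.$$
This proves the first claim, and also the third, since the right side has integral 1. For the second, take $u=0$ and $W_0=0$, and sum the expectations of $W_t^2+2hU_t\le(W_{t-1}+\varepsilon_t)^2$. This gives $\mathbb E\Gamma_0^0\le m/(2h)$, and $\Gamma^0_u\le\Gamma^0_0$. $\square$

The limit formula in (iii) requires only integrable increments, centered or not. It shows that $v$ is nonincreasing in $\lambda$.

**Reduction to the change-points.** Fix $\zeta=(z_{\tau_1},\dots,z_{\tau_K})$ in (3), with $\zeta_0=\zeta_{K+1}=0$. This fixes the average of $Y+Dz$ on each segment. After minimizing over the other coordinates, $Y+Dz-\mu$ therefore equals, on segment $k$, the block fit $f^{(k)}$ with
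$$m=n_k,\qquad w=\lambda-\zeta_{k-1},\qquad w'=\lambda+\zeta_k.$$
We write $\hat\zeta$ for the optimal $\zeta$.

### 2.2 Main results

Our first result applies to every signal and needs only a finite variance. The square of its remainder is of the order of the minimax risk over signals with $K\ge2$ change-points [5].

**Proposition 1.** *For all $n$, $\mu$ and $\lambda$,*
$$\Big|\sqrt{R(\mu,\lambda)}-\sqrt{B^2+n\,v(\lambda)}\Big|\le6\sigma\sqrt{(K+1)\log\frac{en}{K+1}}.$$

*Proof.* We first show that the centered energy $V=\|f\|^2-m\bar f^2$ of a block fit hardly depends on $(w,w')$. Put
$$V^0=2\int_0^\infty(\Gamma_u^0+\tilde\Gamma_u^0)\,du,\qquad\Lambda=2\int_0^\infty(M_u+M'_u+\tilde M_u+\tilde M'_u)\,du,$$
$$\Lambda'=\frac{4S_m^2}m+\frac{4h}m(\Gamma_0^0+\tilde\Gamma_0^0).$$
We claim that, simultaneously for all $w$ and $w'$,
$$V^0-\Lambda'\le V\le V^0+\Lambda. \tag{8}$$
The upper bound follows by integrating Lemma 1(ii) and its mirror.

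For the lower bound we may assume $\bar f\ge0$. Using $\Gamma_u\ge\Gamma^0_u$ and $\tilde\Gamma_u\ge\tilde\Gamma_u^0$ at all levels gives $V\ge V^0-m\bar f^2$. Using instead $\Gamma_u\ge m(\bar f-u)$ for $u\le\bar f$ gives $V\ge V^0-2\bar f\,\Gamma_0^0$. Now $m\bar f\le2\max(|S_m|,h)$. The first bound thus proves (8) when $|S_m|\ge h$, and the second proves it otherwise.

By (5) and Lemma 1(iii),
$$\mathbb E\Lambda=2\sum_{j\le m}\frac1j,\qquad\mathbb E\Lambda'\le8,\qquad mv-4\le\mathbb EV^0\le mv.$$
Let $H=\sum_k\sum_{j\le n_k}1/j$. By concavity of the logarithm, $K+1\le H\le(K+1)\log(en/(K+1))$. Let $P$ be the projection that averages over each segment, and let $r=\hat\mu-\mu$. Then $\|r-Pr\|^2=\sum_kV_k(\hat\zeta)$, so (8) gives
$$\big|\mathbb E\|r-Pr\|^2-nv\big|\le12H. \tag{9}$$

Let $d(\zeta)$ be the vector equal to $(\zeta_k-\zeta_{k-1})/n_k$ on segment $k$. Then $Pr=P\varepsilon+d(\hat\zeta)$, and $\hat\zeta$ minimizes $F(\zeta)+\sum_kV_k(\zeta)$, where $F(\zeta)=\|\mu+P\varepsilon+d(\zeta)\|^2$. Let $\zeta^\circ$ minimize $F$ on $[-\lambda,\lambda]^K$. The inequality for projections on convex sets and (8) give
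$$\|d(\hat\zeta)-d(\zeta^\circ)\|^2\le F(\hat\zeta)-F(\zeta^\circ)\le\sum_k(\Lambda_k+\Lambda'_k).$$
The right side has expectation at most $10H$.

For the piecewise constant data $\mu+P\varepsilon$, the optimal $z$ in (3) is linear on each segment. Their fit is therefore $\mu+P\varepsilon+d(\zeta^\circ)$, and it lies within $\|P\varepsilon\|$ of $\bar\mu$. Since $\mathbb E\|P\varepsilon\|^2=K+1$,
$$\big|(\mathbb E\|Pr\|^2)^{1/2}-B\big|\le(\sqrt{10}+1)\sqrt H.$$
By (9), $|(\mathbb E\|r-Pr\|^2)^{1/2}-\sqrt{nv}|\le\sqrt{12H}$. The triangle inequality in $\mathbb R^2$ concludes, as $(\sqrt{10}+1)^2+12<36$. $\square$

We next evaluate $v$. It is essentially the sum of a Brownian term and the risk at zero of soft thresholding at level $2\lambda$. Define
$$T(\lambda)=\mathbb E(|\varepsilon|-2\lambda)_+^2,\qquad\kappa=\mathbb E\big[(\varepsilon/\sigma)^2\log(e+|\varepsilon|/\sigma)\big]\ge1.$$

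**Proposition 2.** *For Gaussian noise, $v(\lambda)\le\pi^2\sigma^4/(24\lambda^2)$ for every $\lambda$. For any noise with $\kappa<\infty$ and any $\eta\in(0,1)$, as $\lambda\to\infty$,*
$$T(\lambda)-o(\lambda^{-2})\le v(\lambda)-\frac{\pi^2\sigma^4}{24\lambda^2}\le\frac{T((1-\eta)\lambda)}{1-\eta}+o(\lambda^{-2}).$$
*For such a noise, $v(\lambda)\sim\pi^2\sigma^4/(24\lambda^2)$ if and only if*
$$x^4\,\mathbb P(|\varepsilon|>x)\to0\quad\text{as }x\to\infty. \tag{10}$$

*Proof.* Take the chain stationary and let $y=W_0+\varepsilon_1-u$. Then $W_1=y-U_1+I$ with $I=(-y)_+$, so $\mathbb EI=\ell(u)+u$.

Suppose that $\mathbb Ee^{\theta(\varepsilon-u)}\le1$ for some $\theta>0$. Taking expectations in $e^{\theta W_1}\le e^{\theta y}-\theta e^{\theta h}U_1+\theta I$ gives
$$\ell(u)\le u/(e^{\theta h}-1). \tag{11}$$
For Gaussian noise we may take $\theta=2u$. The function $\psi(x)=x/(e^{2x}-1)$ has integral $\pi^2/24$ on $(0,\infty)$. Hence $v\le\pi^2/(6h^2)$, which is the first claim.

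*Small drifts.* Fix $x>0$ and let $u=x/h$. Take $g$ with $g'(t)=(e^{2xt}-1)/(e^{2x}-1)$ on $[0,1]$, extended to $\mathbb R$ so that $g''$ is bounded and uniformly continuous. On $[0,1]$ we have $g''/2-xg'=\psi(x)$. Taylor's formula and dominated convergence give
$$\mathbb E[g(y/h)-g(W_0/h)]=h^{-2}(\psi(x)+o(1)).$$
By stationarity we may replace $g(W_0/h)$ by $g(W_1/h)$. Since $g'(0)=0$ and $g'(1)=1$, the left side then equals $\ell(u)/h+O(h^{-2}\mathbb E(U_1+I)^2)$.

Lemma 1(iii) gives $\ell\le1/(2h)$, so $\mathbb E(U_1+I)\to0$. As $U_1+I\le|\varepsilon_1|+u$, uniform integrability gives $\mathbb E(U_1+I)^2\to0$. Thus $h\ell(x/h)\to\psi(x)$, boundedly. For each fixed $x_0>0$,
$$2h^2\int_0^{x_0/h}\ell(u)\,du\to2\int_0^{x_0}\psi(x)\,dx. \tag{12}$$

*Large drifts, lower bound.* We have $\ell(u)\ge\mathbb E(\varepsilon-u-h)_+$ and $\mathbb E(\varepsilon-h)_+=o(1/h)$. Hence
$$2\int_{x_0/h}^\infty\ell(u)\,du\ge\mathbb E(\varepsilon-h)_+^2-o(h^{-2}). \tag{13}$$

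*Large drifts, upper bound.* Let $c=\eta h/3$, $\varepsilon''=(\varepsilon-c/2)_+$ and $\varepsilon'=\min(\varepsilon,c/2)+\mathbb E\varepsilon''$. Then $\varepsilon\le\varepsilon'+\varepsilon''$, both variables have variance at most 1, and $\mathbb E\varepsilon''=o(1/h)$. The quantity $\Gamma^0_u$ is increasing in the noise and is a maximum of functions linear in $(\varepsilon,u,h)$. So $\ell\le\ell'+\ell''$, where:

- $\ell'$ corresponds to the noise $\varepsilon'$, the drift $u'=\eta u$ and the barrier $\eta h=3c$;
- $\ell''$ corresponds to the noise $\varepsilon''$, the drift $u''=(1-\eta)u$ and the barrier $h''=(1-\eta)h$.

The variable $\varepsilon'$ is centered, and it is at most $c$ for large $h$. Bennett's bound gives
$$\log\mathbb Ee^{\theta\varepsilon'}\le(e^{\theta c}-1-\theta c)/c^2\le\theta(e^{\theta c}-1)/(2c).$$
So (11) applies with $e^{\theta c}=1+2cu'$. It gives $\ell'\le u'/(2cu')^3$, whose integral over $u\ge x_0/h$ is $C_\eta/(x_0h^2)$.

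The second chain can overflow only when $\varepsilon''>u''$. Its overflow is thus at most $(\varepsilon-u''-h'')_++W_0\mathbf 1_{\varepsilon''>u''}$. For $u\ge x_0/h$ and large $h$ we have $\mathbb E\varepsilon''\le u''/2$, so (6) gives $\mathbb EW_0\le1/u''$. Therefore
$$\ell''\le\mathbb E(\varepsilon-u''-h'')_++\mathbb P(\varepsilon>c/2+u'')/u''.$$
Since $\kappa<\infty$, we have $\mathbb P(\varepsilon>x)=o(1/(x^2\log x))$. Splitting at $u''=c$ shows that the last term has integral $o(h^{-2})$ over $u\ge x_0/h$. Altogether,
$$2\int_{x_0/h}^\infty\ell(u)\,du\le\frac{\mathbb E(\varepsilon-h'')_+^2}{1-\eta}+\frac{2C_\eta}{x_0h^2}+o(h^{-2}). \tag{14}$$

Combine (12), (13) and (14) with their mirrors, and let $h\to\infty$ and then $x_0\to\infty$. This proves the two-sided estimate. Finally, (10) is equivalent to $\lambda^2T(\lambda)\to0$, because
$$\lambda^2\,\mathbb P(|\varepsilon|>3\lambda)\le T(\lambda)\le2\int_{2\lambda}^\infty x\,\mathbb P(|\varepsilon|>x)\,dx.\qquad\square$$

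To identify the logarithmic part of the risk, we need two estimates on the maximum of the walk.

**Lemma 2.** *For all $h,a>0$ and $m\ge1$,*
$$\int_{1/h}^\infty\mathbb E(M_u-h/2)_+\,du\le C\kappa,\qquad2\int_a^\infty\mathbb EM_u\,du\le\log_+(1/a)+C\kappa.$$
*If $a\ge m^{-1/2}$, then also $2\int_a^\infty\mathbb EM_u\,du\ge\log_+(1/a)-C\kappa$.*

*Proof.* Let $\rho_j=\mathbb E[\varepsilon^2\min(1,|\varepsilon|/\sqrt j)]$. Both $\sum_j\rho_j/j$ and $\sum_i\rho_{2^i}$ are at most $C\kappa$. With $S_j^*=\max_{i\le j}S_i$, we have for $y>0$
$$\mathbb E(S_j^*-y)_+^2\le C(j^2/y^2+j\rho_j). \tag{15}$$
To see this, split each increment according to whether $|\varepsilon_i|\le\sqrt j$, and center both parts. At time $j$, the first walk has fourth moment at most $Cj^2$ and the second has variance at most $j\rho_j$. Then apply Doob's inequalities, with $(x-y)_+^2\le x^4/y^2$ for the first walk.

Now $(M_u-h/2)_+\le\sum_j(S_j^*-ju/2-h/2)_+$, where $j$ runs over the powers of two. By (15), the first integral is at most
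$$\sum_j\frac1j\,\mathbb E\Big(S_j^*-\frac h2-\frac j{2h}\Big)_+^2\le C\sum_j\Big\{\min\Big(\frac j{h^2},\frac{h^2}j\Big)+\rho_j\Big\}\le C\kappa.$$

For the second integral we use (5). By (15), the terms with $j>a^{-2}$ contribute at most $C\kappa$. In the other terms, replacing $S_j-ja$ by $S_j$ changes the sum by at most $2a\sum_{j\le a^{-2}}j^{-1/2}\le4$. It remains to show that $X=S_j/\sqrt j$ satisfies
$$|\mathbb EX_+^2-1/2|=\tfrac12\big|\mathbb E[X|X|]\big|\le C(\rho_j+j^{-1/2}).$$
We use Stein's method. The function $\phi(x)=|x|+\int_0^\infty e^{-|x|t-t^2/2}dt$ solves $x\phi-\phi'=x|x|$, and $\phi'$ is bounded and Lipschitz. With $\xi=\varepsilon_1/\sqrt j$ and $X'=X-\xi$,
$$\mathbb E[X|X|]=j\,\mathbb E\big[\xi\{\phi(X)-\phi(X')-\xi\phi'(X')\}\big]+\mathbb E[\phi'(X')-\phi'(X)].$$
The two terms are bounded in absolute value by $C\rho_j$ and $Cj^{-1/2}$. $\square$

We can now give the risk with an error that stays bounded on each segment. Let
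$$\delta_k=\frac{\lambda(s_k-s_{k-1})}{n_k},\qquad N_k=\max\Big\{1,\ \min\Big(n_k,\frac{\lambda^2}{\sigma^2},\frac{\sigma^2}{\delta_k^2}\Big)\Big\},$$
with $\sigma^2/0=\infty$, and
$$\mathcal R=\lambda^2\sum_{k=1}^{K+1}\frac{(s_k-s_{k-1})^2}{n_k}+n\,v(\lambda)+\frac{\sigma^2}2\sum_{k=1}^K\log(N_kN_{k+1}). \tag{16}$$

**Proposition 3.** *Assume $\kappa<\infty$. Fix $n$, $\lambda$, the change-points and the signs, and let $\bar R$ be the supremum of $R(\mu,\lambda)$ over the jump sizes. Then*
$$|\bar R-\mathcal R|\le C\kappa\sigma^2(K+1).$$
*Moreover, if $|\beta_k|\ge8\lambda/\min(n_k,n_{k+1})$ for all $k$, then*
$$0\le\bar R-R(\mu,\lambda)\le C\sigma^2\sum_{k=1}^K\Big(\kappa+\log_+\frac\sigma{|\beta_k|}\Big).$$

*Proof.* Let $Q(\zeta)=\sum_k\|f^{(k)}\|^2$, so that $\|\hat\mu-\mu\|^2=Q(\hat\zeta)$. Expanding (3) shows that $\hat\zeta$ minimizes $Q(\zeta)-2\sum_k\beta_k\zeta_k$. With $\zeta^*_k=\lambda s_k$ and $\Delta_k=|\hat\zeta_k-\zeta_k^*|$, we get
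$$Q(\zeta^*)-Q(\hat\zeta)\ge2\sum_k|\beta_k|\Delta_k\ge0. \tag{17}$$
Since $|\hat\mu_t-Y_t|\le2\lambda$, for fixed noise and large enough jumps the fit jumps at each $\tau_k$ in the direction $s_k$. Then $\hat\zeta=\zeta^*$. By dominated convergence, $\bar R=\mathbb EQ(\zeta^*)$.

At $\zeta^*$, every block has $w,w'\in\{0,h/2,h\}$, and block $k$ has $\delta=\delta_k$. Let $\nu\in\{0,1,2\}$ count how many of $w,w'$ equal $h$. Put
$$a=\max(1/h,\,m^{-1/2},\,|\delta|),\qquad G_u=\mathbb E[\Gamma_u(w,w')-\Gamma^0_u]\ge0.$$
We shall prove that
$$\Big|2\int_0^\infty G_u\,du-m\delta_+^2-\nu\log_+(1/a)\Big|\le C\kappa. \tag{18}$$
On block $k$ we have $\nu+\tilde\nu=|s_{k-1}|+|s_k|$ and $|\log_+(1/a)-\frac12\log N_k|\le\log2$. The first claim thus follows from (18), its mirror and Lemma 1(i) and (iii), by summing over the blocks.

Write $g_u=\mathbb E(S_m+m\delta-mu)_+$. Then
$$2\int_0^\infty g_u\,du=\mathbb E(S_m+m\delta)_+^2/m\le m\delta_+^2+1. \tag{19}$$

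*High levels.* We claim that
$$\nu\,\mathbb EM_u-4\,\mathbb E(M_u-h/2)_+\le G_u\le g_u+\nu\,\mathbb EM_u+2\,\mathbb E(M_u-h/2)_+. \tag{20}$$
The upper bound follows from Lemma 1(ii).

For the lower bound, let $\mathcal E_y$ be the event that the walk $y+S_j-ju$ exceeds $h$ at some time $j\le m$ and stays positive until then. On $\mathcal E_y$, every optimal set for $\Gamma_u(y,w')$ contains 1. Indeed, a set disjoint from $\{1,\dots,j\}$ is improved by adding this interval. A set whose least element is $i+1\in\{2,\dots,j\}$ is improved by adding $\{1,\dots,i\}$. So $\partial_y\Gamma_u(y,w')=1$ on $\mathcal E_y$.

The Markov property at the first nonpositive value of the walk gives $\mathbb P(\mathcal E_y)\ge\mathbb P(M_u>h-y)-\mathbb P(M_u>h)$. Integrating over $y\in(0,h)$,
$$\mathbb E[\Gamma_u(h,w')-\Gamma_u(0,w')]\ge\mathbb E[M_u\mathbf 1_{M_u\le h}]\ge\mathbb EM_u-2\,\mathbb E(M_u-h/2)_+.$$
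Time reversal gives the same bound in the second argument, and (20) follows by monotonicity.

*Low levels.* We claim that
$$2\int_0^aG_u\,du\ge m\delta_+^2-1,\qquad G_u\le g_u+13/a\quad\text{for }u\le a. \tag{21}$$
If $m\ge h^2$, then $a=1/h$, $m\delta^2\le1$ and $0\le G_u\le2h$, so both claims hold.

Suppose $m<h^2$. Then $a=\max(m^{-1/2},|\delta|)\le h/m$. The first claim follows from $\mathbb E\Gamma_u(w,w')\ge m(\delta-u)_+$ and $\mathbb E\Gamma_u^0\le m/(2h)$. For the second, let $Z=M_0+M_0'+|S_m|$. Doob's inequality gives $\mathbb EZ^2\le25m$, hence $\mathbb E(Z-ma/2)_+\le\mathbb EZ^2/(2ma)\le13/a$. We bound the maximum on the right of Lemma 1(ii) in four cases.

- If $a=m^{-1/2}$, its mean is at most $g_u+\mathbb EZ\le g_u+5/a$.
- If $a=-\delta$, then $w,w'\le h-ma$, and it is at most $(Z-ma)_+$.
- If $a=\delta$ and $u\le a/2$, it is at most $m(\bar f-u)+(Z-ma/2)_+$.
- If $a=\delta$ and $u>a/2$, its mean is at most $g_u+2\mathbb EM_u\le g_u+2/a$, by (6).

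This proves (21). Use (21) for $u\le a$ and (20) for $u\ge a$. Together with (19) and Lemma 2, this gives (18).

*Finite jumps.* For a block and $y>0$, let $\Xi(y)$ be the sum of $2\int_y^\infty(\Gamma_u(h,h)-\Gamma_u^0)\,du$ and its mirror. When $w$ or $w'$ moves by $\Delta$, Lemma 1(i) shows that $\|f_+\|^2$ and $\|f_-\|^2$ move in opposite directions, each by at most $2y\Delta+\Xi(y)$. If $y\ge h/m$, Lemma 1(ii) and Lemma 2 give $\mathbb E\Xi(y)\le4\log_+(1/y)+C\kappa$.

Move $\hat\zeta$ to $\zeta^*$ one coordinate at a time. For coordinate $k$, take $y=|\beta_k|/4$ in the two adjacent blocks; the assumption gives $y\ge h/m$ in both. We obtain
$$Q(\zeta^*)-Q(\hat\zeta)\le\sum_k|\beta_k|\Delta_k+\Xi,$$
where $\Xi$ is the sum of the $2K$ corresponding remainders. By (17), the sum over $k$ is at most half of the left side. So the left side is at most $2\Xi$, and we take expectations. $\square$

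In particular, the order of the remainder in Proposition 1 cannot be reduced. Take Gaussian noise, $K\ge1$, equal segments of length $m\to\infty$, large jumps and $\lambda^2=\sigma^2m$. Then $B^2+nv=O(\sigma^2K)$, whereas $R$ is of order $\sigma^2K\log m$.

## 3 Practical approach

We now choose $\lambda$ so as to minimize the worst-case risk, over two classes of signals with at most $K$ change-points.

**Bounded jumps.** The class $\mathcal B$ requires $|\beta_k|\le\beta_{\max}$ for all $k$, with no condition on the spacing.

**Minimal spacing.** The class $\mathcal M$ requires all segments to have length at least $n_{\min}$, a positive integer with $(K+1)n_{\min}\le n$. The jumps are arbitrary, and $n_{\min}=1$ imposes no constraint. Put
$$J=\frac{4K-3}{n_{\min}}+\frac1{n-Kn_{\min}},\qquad\bar v(\lambda)=\frac{\pi^2\sigma^4}{24\lambda^2}+\mathbb E(|\varepsilon|-2\lambda)_+^2.$$

**Proposition 4.** *Fix $\beta_{\max}>0$ and a noise law with $\kappa<\infty$. Let $K\ge1$ and $n_{\min}$ vary with $n$ in any way such that $n/K\to\infty$. Then*
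$$\inf_\lambda\sup_{\mu\in\mathcal B}R(\mu,\lambda)\sim\inf_\lambda\{K\beta_{\max}\lambda+n\bar v(\lambda)\},$$
$$\inf_\lambda\sup_{\mu\in\mathcal M}R(\mu,\lambda)\sim\inf_\lambda\{J\lambda^2+n\bar v(\lambda)\}+\sigma^2K\log\frac nK.$$
*Under (10), for instance if $\mathbb E\varepsilon^4<\infty$, these are equivalent respectively to*
$$\Big(\frac{9\pi^2}{32}\Big)^{1/3}(\sigma^2K\beta_{\max})^{2/3}n^{1/3}\qquad\text{and}\qquad\pi\sigma^2\sqrt{\frac{nJ}6}+\sigma^2K\log\frac nK. \tag{22}$$

*Proof.* Put $q=n/K$. We first check that $\bar v$ may be replaced by $v$ in the infima. Both functions are positive, nonincreasing and tend to zero. Since $K/n\to0$ and $J/n\to0$, all the infima are $o(n)$, and their near-minimizers tend to infinity. For large $\lambda$, Proposition 2 gives
$$(1-\eta)\bar v(\lambda)\le v(\lambda)\le(1-\eta)^{-1}\bar v((1-\eta)\lambda).$$
Rescaling $\lambda$ and letting $\eta\to0$ proves the assertion. Under (10) the term $T$ is negligible, and elementary minimization gives (22).

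*The class $\mathcal B$.* Let $\Phi=\inf_\lambda\{K\beta_{\max}\lambda+nv(\lambda)\}$. It is $o(n)$ and at least of order $Kq^{1/3}$. The remainder in Proposition 1 is therefore $o(\sqrt\Phi)$, and it suffices to prove $\inf_\lambda\{\sup_{\mathcal B}B^2+nv(\lambda)\}\sim\Phi$. The upper bound is (4).

For the lower bound, suppose first that $\lambda\to\infty$ and $\lambda=o(q)$. Take $K+1$ segments with levels $\beta_{\max},0,\beta_{\max},0,\dots$, and let $c_k=|s_k-s_{k-1}|$. Give the high segments the lengths $\lceil(1+\eta)c_k\lambda/\beta_{\max}\rceil$, and share the other points as evenly as possible among the low segments. Then $|\delta_k|\le\beta_{\max}/(1+\eta)$ on the high segments, and $\delta_k=o(1)$ uniformly on the low ones.

For large $n$, the vector $\mu+d(\zeta^*)$ thus has the same jump signs as $\mu$. By the optimality conditions it equals $\bar\mu$. The $c_k$ of the high segments sum to $K$, so
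$$B^2\ge\sum_{k\text{ high}}\frac{c_k^2\lambda^2}{n_k}\sim\frac{K\beta_{\max}\lambda}{1+\eta}.$$
Hence $\sup_{\mathcal B}B^2\sim K\beta_{\max}\lambda$ in this range. The range contains $\lambda_1=\Phi/(K\beta_{\max})$. For $\lambda\ge\lambda_1$, monotonicity of $B$ then gives $\sup_{\mathcal B}B^2\ge(1-o(1))\Phi$. For bounded $\lambda$, we have $nv(\lambda)/\Phi\to\infty$. Every sequence of penalties has a subsequence covered by one of these three cases.

*The class $\mathcal M$.* Now let $\Phi=\inf_\lambda\{J\lambda^2+nv(\lambda)\}$ and $L=\log q$. The remainder in Proposition 3 is $O(K)=o(KL)$, so we may work with (16).

Consider a signal with $K'$ change-points, $1\le K'\le K$. The numerators in the first sum of (16) equal 1 at the two ends and are at most 4 elsewhere. With these maximal numerators, the sum is convex in the lengths. It is largest when all segments but one end segment have length $n_{\min}$, so it is at most $J$. By Jensen's inequality and $N_k\le n_k$, the logarithmic term is at most $K'\log(n/K')\le KL$. Both terms vanish for $K'=0$. This proves the upper bound.

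For the lower bound, take alternating signs and $n_1=\dots=n_K=n_{\min}$. The first two terms of (16) then sum to $J\lambda^2+nv(\lambda)\ge\Phi$. If this sum is at least $KL^2$, it is at least $(\Phi+KL)/(1+1/L)$, and we are done.

Otherwise $v(\lambda)\le L^2/q\to0$, so Proposition 2 gives $\lambda^2\ge cq/L^2$ for some $c>0$. Since $J\ge K/n_{\min}$, we also have $n_{\min}\ge\lambda^2/L^2$. Hence $\delta_k^{-2}\ge n_{\min}^2/(4\lambda^2)\ge\lambda^2/(4L^4)$. Every $N_k$ is thus at least $cq/(4L^6)$, and the logarithmic term is at least $(1-o(1))KL$. $\square$

**Choosing the penalty.** Under (10), the proof shows that the two values in (22) are attained by
$$\lambda=\Big(\frac{\pi^2\sigma^4n}{12K\beta_{\max}}\Big)^{1/3}\ \text{ on }\mathcal B,\qquad\lambda=\sigma\Big(\frac{\pi^2n}{24J}\Big)^{1/4}\ \text{ on }\mathcal M. \tag{23}$$

**Heavy tails.** Suppose $\mathbb P(|\varepsilon|>x)\sim cx^{-\alpha}$ with $\alpha>2$. Then
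$$T(\lambda)\sim\frac{2c\,(2\lambda)^{2-\alpha}}{(\alpha-1)(\alpha-2)}.$$
For $\alpha>4$, the constants are those of Gaussian noise. At $\alpha=4$, the coefficient $\pi^2\sigma^4/24$ becomes $\pi^2\sigma^4/24+c/12$. For $\alpha<4$ the rates deteriorate. The optimal worst-case risk then has order $K(n/K)^{1/(\alpha-1)}$ on $\mathcal B$, and order $K(n/K)^{2/\alpha}$ on $\mathcal M$ with $n_{\min}=1$.

## 4 Discussion

Mammen and van de Geer [18] obtained the rate $n^{-2/3}$ under a bound on the total variation. Fast rates for piecewise constant signals are due to Dalalyan, Hebiri and Lederer [3], Lin et al. [15] and Guntuboyina et al. [7]. Pointwise bounds appear in [22]. Fan and Guan [4] proved lower bounds showing that the estimator can be rate-suboptimal. Van de Geer [21] compared the error of the Lasso with its noiseless counterpart, and computed the latter for total variation. Proposition 1 supplies the term $nv(\lambda)$, which at the penalties (23) has the same order as the worst-case noiseless error.

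For noise that is not sub-Gaussian, Madrid Padilla [17] gave upper bounds under a fourth moment and a tail condition. Ghoshal, Goswami and Chatterjee [6] recently found the pointwise limit law under $2+\delta$ moments, for a fixed signal and $\lambda$ proportional to $\sqrt n$. Proposition 2 shows that the risk is more sensitive to the tails than this limit law.

Several of our ingredients come from earlier work. The identity $\bar R=\mathbb EQ(\zeta^*)$ is the subdifferential formula of Oymak and Hassibi [19], which also underlies [7]. Our contribution there is its evaluation. The reduction of a segment to two dual variables is used in [6], and the description by level sets is classical [2]. The harmonic sum in (5) is the one found in isotonic regression [20].

The constant $\pi^2/24$ is the energy rate of the Brownian taut string of Lifshits and Setterqvist [13]. Lifshits and Podchishchailov [12] identified it by integrating truncated variations [16] over the drift, and our definition of $v$ is a discrete form of that idea. A law of large numbers for taut strings around random walks is in [14]. Overflow rates at a fixed drift are a classical subject of queueing theory, for light tails [1] and heavy tails [9].

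To our knowledge, Propositions 1, 3 and 4 are new, as are the tail term and the criterion (10) in Proposition 2.

## 5 Comparison with other bounds

Proposition 2 of [8] concerns Gaussian noise and the variant of (2) in which $\lambda|f_1|$ is added to the penalty. Its tuning parameter is $2\lambda/n$ in our notation. It bounds $\|\hat\mu-\mu\|^2/n$ by $2A\sigma\beta_{\max}K\sqrt{\log n/n}$ with probability at least $1-n^{1-A^2/2}$, where $K$ also counts a nonzero first level.

Proposition 1 holds for this variant with the same proof, since $z_0$ simply becomes one more free coordinate of $\zeta$. Inequality (4) holds with $|\mu_1|$ added to the sum. Take the first penalty in (23), and use the Gaussian bound of Proposition 2 together with Gaussian concentration for the 1-Lipschitz map $\varepsilon\mapsto\|\hat\mu-\mu\|$. For every $n$ and $x>0$, with probability at least $1-e^{-x}$,
$$\frac{\|\hat\mu-\mu\|}{\sqrt n}\le\Big(\frac{9\pi^2}{32}\Big)^{1/6}\Big(\frac{\sigma^2K\beta_{\max}}n\Big)^{1/3}+6\sigma\sqrt{\frac{(K+1)\log(en)}n}+\sigma\sqrt{\frac{2x}n}.$$

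The statement in [8] takes the jumps positive, although its proof uses only their absolute values. Our upper bounds allow any signs, and our worst-case lower bounds use alternating signs. Table 1 summarizes the comparison.

Table 1: Mean squared error for Gaussian noise. The last column gives the asymptotic equivalent of $\inf_\lambda\sup_\mu R/n$ for the estimator (2).

| Class | Earlier upper bounds | This paper |
|---|---|---|
| Jumps at most $\beta_{\max}$ | $2A\sigma\beta_{\max}K\sqrt{\log n/n}$ [8]; order $(\sigma^2K\beta_{\max}/n)^{2/3}$ [18, 7] | $(9\pi^2/32)^{1/3}(\sigma^2K\beta_{\max}/n)^{2/3}$ |
| Spacing at least $n_{\min}$ | order $\frac Kn\big(\sqrt{n/n_{\min}}+\text{logarithmic terms}\big)$ [15]; order $\frac Kn\log\frac{en}K$ if $n_{\min}\asymp n/K$ [7] | $\pi\sigma^2\sqrt{\frac J{6n}}+\sigma^2\frac Kn\log\frac nK$ |
| No constraint | previous row with $n_{\min}=1$ | $\pi\sigma^2\sqrt{\frac{4K-3}{6n}}$ |

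## 6 Conclusion and prospects

We have expressed the risk of the change-point Lasso through its noiseless shrinkage, the overflow rate of a reflected walk, and a logarithmic term at each change-point. This determines the exact worst-case constants for any $K=o(n)$, any spacing and any noise with slightly more than two moments. For light tails it also gives explicit optimal penalties.

Two questions remain open here. Our lower bounds concern deterministic penalties, so they do not cover a choice of $\lambda$ made from the data. We also do not know whether the constant $(9\pi^2/32)^{1/3}$ remains valid on a whole total variation ball, with no limit on the number of jumps.
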